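# Where does the eigen test peak? Sharp thresholds for locating changes in dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigen test (ET) splits a series of networks in two, averages each part, and compares the leading eigenspaces of the two averages. The split with the largest discrepancy is reported as a change point. We ask when this split really is a change point, and find that the answer has sharp thresholds. For one small change between positive definite block models, ET is correct when the condition number is below $3+2\sqrt2$ and can be wrong above it. For any number of changes at which nodes randomly redraw their communities, in models with equal expected degrees, every peak of the population statistic of height at most $\sqrt{15}/4$ is a change point. If a fraction $\rho$ of the nodes never redraws and $\kappa$ is the condition number of the community signal, the threshold for correctness is $\rho=\max\{1/4,(\kappa-1)/(\kappa+1)\}$. No condition on the spacing of the changes is needed. For every $\rho<1/4$ there is a planted partition model in which ET converges to the midpoint between two changes and its permutation test declares that point significant.

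## 1 Introduction

Communities in a network can be read from its leading eigenvectors. When networks are observed over time, as in studies of brain connectivity or gene co-expression, it is natural to look for changes of community by comparing eigenvectors before and after each candidate time. Cribben and Yu [2017] took this approach for fMRI time series. Liu [2018] proposed the eigen test (ET) for network series. ET needs neither a window length nor a clustering step, and it is designed to ignore changes that affect only the connectivity between communities.

The method relies on its statistic being largest at a true change. At any other split, however, at least one of the two averages mixes several block models. The mixture has larger rank than its components, and its leading eigenspace depends nonlinearly on the mixing weights. Liu [2018] points out this difficulty and leaves the theory of ET for future work.

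We ask whether ET can peak where nothing has changed, even without noise, and exactly when this is ruled out. We identify three causes of false peaks, each with its own threshold.

1. **Overshoot.** When connectivity and membership change together, the eigenspace of a mixture can be farther from one regime than the other regime is. For small changes this begins at condition number $3+2\sqrt2$ (Theorem 3.1).
2. **Crossing.** The second eigenvalue produced by a strong contrast between communities can overtake the first eigenvalue produced by a weak one. This begins at $\rho=(\kappa-1)/(\kappa+1)$ (Theorem 3.3).
3. **Bending.** With two changes, the statistic can rise into the interior of the middle regime, although no eigenvalues cross. This begins at $\rho=1/4$ (Theorems 3.2 and 3.3).

The paper is organized as follows. Section 2 recalls the block model and ET. Section 3 discusses related works and states the results. Section 4 applies them to the simulation designs of Liu [2018], and Section 5 lists what remains open. The proofs are in Appendix A.

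## 2 Background information

### 2.1 Stochastic block model (SBM)

An SBM with $n$ nodes and $K\ge2$ nonempty communities has a membership matrix $\Theta\in\{0,1\}^{n\times K}$ and a symmetric connectivity matrix $B\in[0,1]^{K\times K}$ (Holland et al. [1983]). Its adjacency matrix $A$ is symmetric with zero diagonal. The entries above the diagonal are independent Bernoulli variables, with means given by $P=\Theta B\Theta^T$. If $B$ is nonsingular, the range of $P$ is the column space of $\Theta$ and so depends only on the membership.

### 2.2 Eigen test

For a symmetric matrix $M$, let $\Pi(M)$ be the projection onto its $K$ eigenvectors with the largest absolute eigenvalues. We call $M$ *regular* if its $K$th absolute eigenvalue is nonzero and strictly larger than the next. Given networks $A_1,\dots,A_T$, ET computes

$$\gamma_\tau=\Big\|\Pi\Big(\sum_{t\le\tau}A_t\Big)-\Pi\Big(\sum_{t>\tau}A_t\Big)\Big\|,\qquad \hat\tau=\arg\max_\tau\gamma_\tau .$$

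Here $\|\cdot\|$ is the spectral norm, so $\gamma_\tau$ is the sine of the largest principal angle between the two eigenspaces. For multiple changes, a hierarchical search applies ET to each current segment and splits the segment with the largest statistic. Significance is assessed by permuting the networks and recomputing the statistic at $\hat\tau$.

## 3 Theoretical results for the eigen test

### 3.1 Related works

For changes in a mean, the absolute population CUSUM statistic is maximized at a change point (Venkatraman [1992]). This fact underlies the analysis of binary segmentation, including the network version of Wang, Yu and Rinaldo [2021]. It uses the linearity of averages. Such methods target changes in the whole probability matrix, as does the least squares method of Bhattacharjee, Banerjee and Michailidis [2020].

The closest theory for changes of subspace is that of Zhang, Zhang, Sun and Wang [2023]. They prove consistency and near-optimality in a more general low-rank model. Their statistics differ from ET and use windows no longer than a third of the minimum spacing, so a window never contains two changes. Brahma, Agterberg and Chen [2026] treat the two-sample problem of testing equality of subspaces, where there is no split to locate. We know of no earlier result that locates the peaks of an eigenspace scan over unrestricted mixtures. Theorem 3.2 is a counterpart of Venkatraman's lemma for such a scan, with the exact range of heights in which it holds.

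Two ideas in the proofs come from matrix analysis. The number $3+2\sqrt2$ is the classical condition number threshold for positivity of $HH'+H'H$ (Strang [1962]), and we add turning angles of positive matrices as in Gustafson [1968]. The concavity in Lemma A.1 reduces to the same moment inequality as the concavity of the secular function in Reinsch [1971] and Moré and Sorensen [1983].

### 3.2 Problem setting

Given population matrices $P_1,\dots,P_T$ and a real split $s\in(0,T)$, put

$$L(s)=\int_0^sP_{\lceil r\rceil}\,dr,\qquad R(s)=\int_s^TP_{\lceil r\rceil}\,dr,\qquad \Gamma(s)=\|\Pi(L(s))-\Pi(R(s))\| .$$

At integer splits, $\Gamma$ is the ET statistic without noise. A split is *regular* if both $L(s)$ and $R(s)$ are. At other splits the eigenspaces are not determined, and we set $\Gamma(s)=1$. None of our counterexamples relies on this convention.

### 3.3 Single change point

With one change, we allow arbitrary deterministic memberships.

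**Assumption 1.** *We have $P_t=Q_1$ for $t\le\tilde\tau$ and $P_t=Q_2$ for $t>\tilde\tau$, where $Q_i=\Theta_iB_i\Theta_i^T$ and $B_i$ is positive definite. For each $Q_i$, the ratio of the largest to the smallest nonzero eigenvalue is at most $\kappa$. The largest principal angle between the two ranges is $\theta\in(0,\pi/4)$.*

**Theorem 3.1.** *Under Assumption 1, $\tilde\tau$ is the unique maximizer of $\Gamma$ in each of the following cases:*

*(a) $\kappa<(3+2\sqrt2)\cos^2\theta$;*

*(b) $K=2$ and $(\kappa-1)^2/(4\kappa)<\cos\theta$.*

*Conversely, suppose $\kappa$ and $\cos\theta$ are rational and $(\kappa-1)^2/(4\kappa)>\cos\theta$. Then for every $K\ge2$ there is a model satisfying Assumption 1 with $\Gamma(\tilde\tau+1)>\Gamma(\tilde\tau)$.*

Thus (b) gives the exact boundary for two communities. For every $K$, the boundary tends to $3+2\sqrt2\approx5.83$ as $\theta\to0$, and above this value ET can mislocate arbitrarily small changes. Rationality is needed only to make community sizes integers.

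To prove the theorem, we view both ranges from the eigenspace of the mixture. The condition number forces them to lie on opposite sides of it, so it is closer to each range than they are to each other.

### 3.4 Multiple change points

For many changes we use the label dynamics from the simulations of Liu [2018], which also appear in Ghasemian et al. [2016].

**Assumption 2.** *Nodes draw their initial labels independently from a distribution $\pi$ with positive entries. Between times $t$ and $t+1$, each node independently redraws its label from $\pi$ with probability $z_t\in[0,1)$. The connectivity matrices are*

$$B_t=\sum_{k=0}^{K-1}\beta_{kt}f_kf_k^T ,$$

*where $f_0=\mathbf 1,f_1,\dots,f_{K-1}$ is a fixed orthonormal basis of $L^2(\pi)$. Each $\beta_{kt}$ is nonzero, with a sign that does not depend on $t$.*

For constant $B$, this asks only that $B$ be nonsingular and that all communities have the same expected degree. The magnitudes of the eigenvalues may change at every time, and disassortative communities are allowed.

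The change points form the set $\mathcal D=\{t:z_t>0\}$. Let

$$\rho=\prod_t(1-z_t),\qquad \kappa\ \ge\ \max_t\max_{k,l\ge1}\frac{|\beta_{kt}|}{|\beta_{lt}|}.$$

Then $\rho$ is the probability that a node never redraws, and $\kappa$ now bounds the condition number with the constant eigenvector removed. A *planted partition* model has uniform $\pi$, one edge probability within communities and another between them. For such a model we may take $\kappa=1$.

Let $\nu$ be the law of the label path $\omega=(\omega_1,\dots,\omega_T)$ of one node. The population matrices are indexed by the support of $\nu$:

$$P_t(\omega,\omega')=\sqrt{\nu(\omega)\nu(\omega')}\;B_t(\omega_t,\omega'_t).\tag{1}$$

Theorem 3.4 confirms that the resulting $\Gamma$ is the large-$n$ limit of ET.

**Theorem 3.2.** *Suppose Assumption 2 holds. Let $0<s_1<s<s_2<T$, with no change point in $(s_1,s_2)$. If $0<\Gamma(s)\le\sqrt{15}/4$, then*

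$$\Gamma(s)<\max\{\Gamma(s_1),\Gamma(s_2)\}.$$

*In particular, every local maximum of height in $(0,\sqrt{15}/4]$ is at a change point. The constant $\sqrt{15}/4\approx0.968$ cannot be increased, even for planted partition models.*

This statement involves neither $\rho$ nor $\kappa$, nor the number or spacing of the changes. The height of a peak is enough to certify it. The next result gives the threshold in terms of the model.

**Theorem 3.3.** *Consider models satisfying Assumption 2 with $\mathcal D\neq\emptyset$.*

*(a) If $\rho\ge1/4$ and $\rho>(\kappa-1)/(\kappa+1)$, then every split is regular, $\Gamma$ attains its maximum, and every local maximizer is a change point.*

*(b) Let $0<\rho<1/4$. Take a planted partition model with constant $B$, $T=2N+2$, $z_N=z_{N+2}=1-\sqrt\rho$, and no other change. For all large $N$, the unique maximizer of $\Gamma$ is the midpoint $N+1$.*

*(c) If $0<\rho<(\kappa-1)/(\kappa+1)$, there is a model with $K=3$, constant $B$ and one change point, in which that change point does not maximize $\Gamma$.*

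In (b), all nonzero principal angles are equal. The failure therefore persists for every statistic that increases with the principal angles, such as the Frobenius distance between the projections.

The proof has three steps. First, the Markov property factors the overlap of the left and right eigenvectors as $\cos\varphi_L\cos\varphi_R$, where each angle is measured from the current regime. Second, $\cot2\varphi$ is concave in the weight given to the current regime, whatever else is in the mixture. Third, the region $\cos\varphi_L\cos\varphi_R\ge c$ is convex in the coordinates $(\cot2\varphi_L,\cot2\varphi_R)$ when $c\ge1/4$.

### 3.5 Observed networks

Fix a model satisfying Assumption 2. At each time $t$, observe $m=m_n$ consecutive networks on $n$ nodes, independent given the labels, with connectivity $\alpha_nB_t$ for some $0<\alpha_n\le1$. Apply ET to these $mT$ networks over the splits $m\le\tau\le m(T-1)$.

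**Theorem 3.4.** *Suppose $n\to\infty$ and $nm\alpha_n/\log n\to\infty$.*

*(a) For every compact set $S\subset[1,T-1]$ of regular splits, $\max_{\tau/m\in S}|\gamma_\tau-\Gamma(\tau/m)|\to0$ in probability.*

*(b) Under the conditions of Theorem 3.3(a), the distance from $\hat\tau/m$ to $\mathcal D$ tends to zero in probability. If $m=1$, then with probability tending to one the first $|\mathcal D|$ steps of the hierarchical search return exactly $\mathcal D$.*

*(c) In the model of Theorem 3.3(b), $\hat\tau/m\to N+1$ in probability. If also $m\to\infty$, the p-value from any fixed number of random permutations is zero with probability tending to one.*

Individual networks may have bounded expected degree when $m/\log n\to\infty$. In (c), the permutation test is right that the series is not homogeneous, but it gives no warning that the reported location is wrong.

## 4 Application to the original simulation designs

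The double change point experiments of Liu [2018] use a planted partition model with three regimes of equal length. Both changes have redraw probability $z\in\{0.1,0.2,0.5\}$. Hence $\kappa=1$ and $\rho=(1-z)^2\in\{0.81,0.64,0.25\}$. Theorem 3.3(a) covers all three designs, and the largest change in those experiments lies exactly on the threshold. For every $z\in(1/2,1)$, part (b) gives a spacing of the two changes at which ET fails.

Equal spacing also fails when $z$ is large enough. Let $w\in[0,1]$ be the fraction of the middle regime that lies to the left of the split. Equation (5) below and a $2\times2$ eigenvector calculation give

$$1-\Gamma^2=g(w)\,g(1-w),\qquad g(w)=\frac12\left(1+\frac{w+2\rho-1}{\sqrt{1+2(2\rho-1)w+w^2}}\right).$$

For $z=0.8$, this equals $0.024$ at both change points and about $0.0181$ at the midpoint. So $\Gamma$ is larger at the midpoint, which is at distance $T/6$ from either change.

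## 5 Next steps

Two questions remain open. For a single change with $K\ge3$, the sufficient and necessary conditions of Theorem 3.1 agree only as $\theta\to0$, and we have not found the exact boundary at a fixed angle. For multiple changes, our proof uses the Markov property and the common eigenvectors of the $B_t$. We do not know the threshold for arbitrary label sequences, such as those that return to an earlier partition.

## Appendix A: Proofs

We use three published inequalities.

* **Kantorovich** (see Gustafson [1968]). If $H$ is positive definite with condition number at most $\kappa$, then $\tan\angle(v,Hv)\le(\kappa-1)/(2\sqrt\kappa)$ for all $v\ne0$. In particular, the angle is less than $\pi/4$ when $\kappa<3+2\sqrt2$.
* **Hopf [1963].** If a matrix has positive entries with $a_{ij}a_{kl}/(a_{il}a_{kj})\le\rho^{-2}$ for all indices, then every eigenvalue other than its Perron root $\lambda_1$ has modulus at most $\lambda_1(1-\rho)/(1+\rho)$.
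* **Tropp [2011].** Let $X_i$ be independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le1$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$. The probability that some partial sum has norm at least $x$ is at most $2n\exp\{-x^2/(2\sigma^2+2x/3)\}$.

### A.1 Proof of Theorem 3.1

Let $\mathcal U_i$ be the range of $Q_i$ and $U_i$ the projection onto it. For $w\in[0,1]$, put $M=(1-w)Q_1+wQ_2$. At every split other than $\tilde\tau$, one side has eigenspace $\mathcal U_1$ or $\mathcal U_2$, and the other side is a multiple of $M$ with $0<w<1$. For (a) and (b), it therefore suffices to show that

$$\|\Pi(M)-U_i\|<\sin\theta\qquad(i=1,2,\quad 0<w<1).\tag{2}$$

**Part 1: a spectral gap.** Either hypothesis implies $\kappa<3+2\sqrt2$. Put $a=(1-w)\lambda_K(Q_1)$ and $b=w\lambda_K(Q_2)$. Then $aU_1+bU_2\preceq M\preceq\kappa(aU_1+bU_2)$. If $\theta_1,\dots,\theta_K$ are the principal angles, the eigenvalues of $aU_1+bU_2$ are, up to zeros,

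$$\tfrac12\Big(a+b\pm\sqrt{(a-b)^2+4ab\cos^2\theta_i}\Big),\qquad i=1,\dots,K.$$

The square root is at least $(a+b)\cos\theta$. Hence

$$\lambda_K(M)\ge\tfrac12(a+b)(1+\cos\theta)>\tfrac\kappa2(a+b)(1-\cos\theta)\ge\lambda_{K+1}(M).$$

The strict inequality holds because $(1+\cos\theta)/(1-\cos\theta)>3+2\sqrt2$ for $\theta<\pi/4$. So the leading eigenspace $\mathcal C$ of $M$ is continuous in $w\in[0,1]$.

Let $\varphi=\varphi(w)$ be the largest of all the principal angles from $\mathcal C$ to $\mathcal U_1$ and to $\mathcal U_2$. Choose $\theta'\in(\theta,\pi/4)$ such that the hypothesis still holds with $\theta'$ in place of $\theta$. We will show that $\varphi(w)\notin[\theta,\theta']$ for $0<w<1$. Since $\varphi$ is continuous and $\varphi(0)=\theta$, this proves (2).

**Part 2: case (a).** Suppose $\theta\le\varphi\le\theta'$. In the decomposition $\mathcal C\oplus\mathcal C^\perp$, write

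$$\mathcal U_1=\{(x,Xx)\},\qquad \mathcal U_2=\{(x,-Yx)\}.$$

By symmetry we may assume $\|X\|\le\|Y\|=\tan\varphi$. Let $S_1,S_2$ be the compressions of $(1-w)Q_1$ and $wQ_2$ to $\mathcal C$. Then $S_i=C_iH_iC_i$, where

$$C_1=(I+X^TX)^{-1/2},\qquad C_2=(I+Y^TY)^{-1/2},$$

and $H_i$ is positive definite with condition number at most $\kappa$. Thus $S_i$ has condition number at most $\kappa/\cos^2\varphi$.

The off-diagonal block of $M$ vanishes, which means $XS_1=YS_2$. Take unit singular vectors with $Yv=\tan\varphi\,u$ and $Y^Tu=\tan\varphi\,v$, and put $\xi=X^Tu$. Then $S_1\xi=\tan\varphi\,S_2v$. So $\xi\ne0$, and

$$\psi:=\angle(\xi,v)\le\delta_1+\delta_2,\qquad \delta_1=\angle(\xi,S_1\xi),\quad\delta_2=\angle(v,S_2v).\tag{3}$$

In case (a), Kantorovich's inequality gives $\delta_1,\delta_2<\pi/4$, so $\xi^Tv>0$. The squared length of the projection of $(v,Xv)\in\mathcal U_1$ onto $\mathcal U_2$ is

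$$\begin{aligned}(v-Y^TXv)^T(I+Y^TY)^{-1}(v-Y^TXv)&\le\cos^2\varphi-2\sin\varphi\cos\varphi\;\xi^Tv+\sin^2\varphi\,\|Xv\|^2\\&<\cos^2\varphi\,(1+\|Xv\|^2).\end{aligned}$$

This gives $\theta>\varphi$, a contradiction.

**Part 3: case (b).** We keep the setup of Part 2 through (3). Both planes $\mathcal U_i$ contain the constant vector, so we may work in their three-dimensional sum. There $X=u\xi^T$ and $Y=\tan\varphi\,uv^T$. Write $\|\xi\|=\tan d$, with $0<d\le\varphi$. The two planes have unit normals $\cos d\,(-\xi,1)$ and $\cos\varphi\,(\tan\varphi\,v,1)$. Their inner product is positive, so

$$\cos d\cos\varphi\,(1-\tan d\tan\varphi\cos\psi)=\cos\theta\ge\cos\varphi .$$

Hence $-\cos\psi\ge\tan(d/2)/\tan\varphi\ge\tan(d/2)>0$.

Put $\eta=(\kappa-1)/(2\sqrt\kappa)$. The matrix $C_1$ multiplies the component along $\xi$ by $\cos d$ and fixes the orthogonal component. Kantorovich's inequality for $H_1$ therefore gives $\tan\delta_1\le\eta/\cos d$. Likewise $\tan\delta_2\le\eta/\cos\varphi$. Since $\eta^2<\cos\varphi$, the product $r=\tan\delta_1\tan\delta_2$ is less than $1/\cos d$. Also $r>1$, because $\delta_1+\delta_2\ge\psi>\pi/2$. By (3) and Cauchy–Schwarz,

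$$-\cos\psi\le\frac{r-1}{\sqrt{(1+\tan^2\delta_1)(1+\tan^2\delta_2)}}\le\frac{r-1}{r+1}<\frac{1-\cos d}{1+\cos d}=\tan^2(d/2).$$

This is a contradiction, since $\tan(d/2)<1$.

**Part 4: the converse.** Let $K=2$ and $c=\cos\theta$. Take communities of sizes $n/(\kappa+1)$ and $n\kappa/(\kappa+1)$, and let $D$ be the diagonal matrix of these sizes. At the change, move $(1-c)n\kappa/(\kappa+1)^2$ nodes in each direction. Choose $n$ so that all these numbers are integers. The orthonormal bases $V_i=\Theta_iD^{-1/2}$ satisfy

$$C:=V_1^TV_2=c\,ee^T+oo^T,\qquad e=\frac{(\sqrt\kappa,-1)^T}{\sqrt{\kappa+1}},\quad o=\frac{(1,\sqrt\kappa)^T}{\sqrt{\kappa+1}}.$$

So the largest principal angle is $\theta$. Put

$$H_1=\operatorname{diag}(1,1/\kappa),\qquad H_2=I+(\kappa-1)\ell\ell^T,\qquad \ell=\frac{(2\sqrt\kappa,\ \kappa-1)^T}{\kappa+1}.$$

Both matrices have nonnegative entries and condition number $\kappa$. Take $B_i=D^{-1/2}H_iD^{-1/2}$, whose entries are at most one when $n$ is large. Then $Q_i=V_iH_iV_i^T$. Direct calculation gives

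$$e^TH_1^{-1}e=e^TH_2e=\frac{2\kappa}{\kappa+1},\qquad -e^TH_1^{-1}o=o^TH_2e=\frac{\sqrt\kappa(\kappa-1)}{\kappa+1}.$$

Let $\Pi_\epsilon=\Pi(Q_1+\epsilon Q_2)$. Its derivative at zero is $(I-U_1)Q_2Q_1^{+}$ plus the transpose, where $Q_1^+$ is the pseudoinverse. Therefore

$$\frac{d}{d\epsilon}\operatorname{tr}(\Pi_\epsilon U_2)\Big|_{\epsilon=0}=2\operatorname{tr}\big(H_1^{-1}CH_2(I-C^2)C\big)=2c(1-c^2)\,\frac{4\kappa^2c-\kappa(\kappa-1)^2}{(\kappa+1)^2}<0 .$$

For two planes in a three-dimensional space, $\operatorname{tr}(\Pi_\epsilon U_2)=2-\|\Pi_\epsilon-U_2\|^2$. Thus $\|\Pi_\epsilon-U_2\|>\sin\theta$ for all small $\epsilon>0$. Take $\tilde\tau$ large, $\epsilon=1/\tilde\tau$ and $T\ge\tilde\tau+2$.

For $K>2$, add $K-2$ isolated communities that do not change, each with eigenvalue $1$. For small $\epsilon$ they belong to both leading eigenspaces and do not affect $\Gamma$. □

### A.2 Three lemmas

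**Lemma A.1.** *Let $M$ be symmetric and $u$ a unit vector. Suppose that, for $w$ in an interval, the largest eigenvalue of $M+wuu^T$ is simple and its eigenvector makes an angle $\varphi(w)\in(0,\pi/2)$ with $u$. Then $p(w)=\cot2\varphi(w)$ is strictly increasing and concave. In dimension two it is affine.*

*Proof.* In the decomposition $\mathbb Ru\oplus u^\perp$, write $M=\begin{pmatrix}a&b^T\\b&M_0\end{pmatrix}$. The hypotheses imply $b\neq0$. They also imply that the largest eigenvalue $\lambda=\lambda(w)$ exceeds $\lambda_{\max}(M_0)$, since otherwise there would be a leading eigenvector in $u^\perp$. The eigenvector is proportional to $(1,(\lambda-M_0)^{-1}b)$. With $\mu_j=b^T(\lambda-M_0)^{-j}b>0$, we have

$$\tan^2\varphi=\mu_2,\qquad \frac{d\lambda}{dw}=\cos^2\varphi=\frac1{1+\mu_2},\qquad \frac{d\mu_j}{d\lambda}=-j\mu_{j+1}.$$

Since $p=\frac12(\mu_2^{-1/2}-\mu_2^{1/2})$, it follows that

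$$p'(w)=\frac{\mu_3}{2\mu_2^{3/2}}>0,\qquad \frac{d\log p'}{d\lambda}=3\Big(\frac{\mu_3}{\mu_2}-\frac{\mu_4}{\mu_3}\Big)\le0 .$$

The last inequality is Cauchy–Schwarz, and it is an equality when $M_0$ is a scalar. □

Define $F(p)=\frac12(1+p/\sqrt{1+p^2})$. This is an increasing bijection from $\mathbb R$ to $(0,1)$, and

$$F(\cot2\varphi)=\cos^2\varphi,\qquad (\log F)'=4F^{1/2}(1-F)^{3/2}.\tag{4}$$

**Lemma A.2.** *Let $1/4\le c<1$. On $\{p:F(p)>c^2\}$, define $h$ by $F(p)F(h(p))=c^2$. Then $h$ is decreasing and strictly convex.*

*Proof.* Write $F=F(p)$ and $G=c^2/F$. By (4),

$$-h'=\frac{F^{1/2}(1-F)^{3/2}}{G^{1/2}(1-G)^{3/2}},\qquad \frac{d\log(-h')}{d\log F}=1-\frac32\Big(\frac F{1-F}+\frac G{1-G}\Big).$$

The bracket equals $\sum_{j\ge1}(F^j+G^j)$, which is at least $2\sum_{j\ge1}c^j\ge2/3$. Equality requires $F=G=1/4$. So $-h'$ is positive and strictly decreasing. □

From now on Assumption 2 holds. Put $\zeta_{kt}(\omega)=\sqrt{\nu(\omega)}f_k(\omega_t)$, so that $P_t=\sum_k\beta_{kt}\zeta_{kt}\zeta_{kt}^T$. Two labels of a node agree if there was no redraw between them, and are otherwise independent. Hence the spaces $\mathcal H_k=\operatorname{span}_t\zeta_{kt}$ are mutually orthogonal, $\mathcal H_0$ is a line, and

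$$\langle\zeta_{kt},\zeta_{kt'}\rangle=\prod_{t\le j<t'}(1-z_j)\in[\rho,1]\qquad(k\ge1,\ t\le t').$$

Fix $k\ge1$. This formula has two consequences. First, $\zeta_{k,t+1}-(1-z_t)\zeta_{kt}$ is orthogonal to $\zeta_{k1},\dots,\zeta_{kt}$ and is nonzero exactly when $z_t>0$. So the vectors of different regimes are linearly independent. Second, with $u=\zeta_{kj}$,

$$\langle x,y\rangle=\langle x,u\rangle\langle u,y\rangle\qquad\text{for }x\in\operatorname{span}_{t\le j}\zeta_{kt},\quad y\in\operatorname{span}_{t\ge j}\zeta_{kt}.\tag{5}$$

Up to sign, the restriction of $L(s)$ to $\mathcal H_k$ is

$$L_k(s)=\int_0^s|\beta_{k\lceil r\rceil}|\,\zeta_{k\lceil r\rceil}\zeta_{k\lceil r\rceil}^T\,dr .$$

Define $R_k(s)$ in the same way.

**Lemma A.3.** *(i) For $k\ge1$, the largest eigenvalues of $L_k(s)$ and $R_k(s)$ are simple. Their unit eigenvectors $x_k,y_k$ can be chosen as combinations, with positive coefficients, of the vectors $\zeta_{kt}$ on their respective sides. Moreover $c_k(s):=\langle x_k,y_k\rangle\ge\rho$.*

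*(ii) If $\Gamma(s)<1$, then $\Gamma(s)^2=1-\min_{k\ge1}c_k(s)^2$.*

*(iii) If $\rho>(\kappa-1)/(\kappa+1)$, then every split is regular, $L(T)$ is regular, and $\Gamma\le\sqrt{1-\rho^2}$.*

*Proof.* (i) Write $L_k=ZWZ^T$, where the columns of $Z$ are the $\zeta_{kt}$ on the left and $W$ is positive diagonal. Its nonzero eigenvalues are those of $WZ^TZ$, which has positive entries. The Perron–Frobenius theorem gives simplicity and $x_k=\sum a_t\zeta_{kt}$ with $a_t>0$. Similarly $y_k=\sum b_t\zeta_{kt}$ with $b_t>0$. By the triangle inequality, $\sum a_t\ge1$ and $\sum b_t\ge1$. Hence $c_k\ge\rho$.

(ii) The split is regular, so both projections are block diagonal with respect to the $K$ spaces $\mathcal H_k$. Their product has rank $K$, because $\Gamma(s)<1$. By (5) with $j=\lceil s\rceil$, the product has rank at most one on each block. Each projection must therefore select exactly one eigenvector from every block, and this must be the leading one. The principal cosines are then $1,c_1,\dots,c_{K-1}$.

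(iii) For $k,l\ge1$, the map $\zeta_{kt}\mapsto\zeta_{lt}$ is an isometry, and under this identification $L_k\preceq\kappa L_l$. Hopf's inequality applies to the matrix $WZ^TZ$ of each block and gives

$$\lambda_2(L_k)\le\kappa\lambda_2(L_l)\le\kappa\frac{1-\rho}{1+\rho}\lambda_1(L_l)<\lambda_1(L_l).$$

The nonnegative matrix $B_t\operatorname{diag}(\pi)$ has eigenvalues $\beta_{kt}$ and constant row sums $\beta_{0t}$, so $\beta_{0t}\ge|\beta_{kt}|$. The eigenvalue on $\mathcal H_0$ is thus at least $\operatorname{tr}L_k>\lambda_2(L_k)$. So $L(s)$ is regular for $0<s\le T$, and $\Pi(L(s))$ selects the leading eigenvector of each block. The same argument applies to $R(s)$. The bound on $\Gamma$ now follows from (i). □

### A.3 Proof of Theorem 3.2

Suppose, for a contradiction, that $\Gamma(s_1),\Gamma(s_2)\le\Gamma(s)$. Lemma A.3(ii) applies at all three splits. Choose $k$ minimizing $c_k(s)$ and put $c=c_k(s)$. Then

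$$\tfrac14\le c<1,\qquad c_k(s_1)\ge c,\qquad c_k(s_2)\ge c.\tag{6}$$

Let $u$ be the common value of $\zeta_{k\lceil r\rceil}$ for $r\in(s_1,s_2)$. Reparametrize a split $s'\in[s_1,s_2]$ by

$$w=\int_{s_1}^{s'}|\beta_{k\lceil r\rceil}|\,dr\in[0,\bar w].$$

The left and right blocks are $L_k(s_1)+wuu^T$ and $R_k(s_2)+(\bar w-w)uu^T$. Let $\varphi_L,\varphi_R\in[0,\pi/2)$ be the angles between their leading eigenvectors and $u$. By (5), $c_k=\cos\varphi_L\cos\varphi_R$.

By Lemma A.3(i) and linear independence, $\varphi_L$ vanishes identically if the left side contains no other regime, and is positive throughout otherwise. The same holds for $\varphi_R$. They do not both vanish, since $c<1$.

**Part 1: one angle vanishes.** By Lemma A.1 the other angle is strictly monotone in $w$. So $c_k$ is strictly monotone, which contradicts (6).

**Part 2: both angles are positive.** By Lemma A.1, $p=\cot2\varphi_L$ is concave and strictly increasing in $w$, and $q=\cot2\varphi_R$ is concave. By (4), $c_k^2=F(p)F(q)$. Let $(p_1,q_1)$ and $(p_2,q_2)$ be the values at the two endpoints. With $h$ as in Lemma A.2, (6) gives $q_i\ge h(p_i)$. Also $p_1<p_2$. The split $s$ corresponds to $w=a\bar w$ for some $a\in(0,1)$, and there

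$$q\ge(1-a)q_1+aq_2\ge(1-a)h(p_1)+ah(p_2)>h\big((1-a)p_1+ap_2\big)\ge h(p).$$

Hence $c_k(s)>c$, a contradiction.

**Part 3: sharpness.** The false peak in Theorem 3.3(b), constructed below, has height at most $\sqrt{1-\rho^2}$ by Lemma A.3(iii). This bound tends to $\sqrt{15}/4$ as $\rho\uparrow1/4$. □

### A.4 Proof of Theorem 3.3

**Part (a).** By Lemma A.3(iii), every split is regular, so $\Gamma$ is continuous, and $\Gamma\le\sqrt{15}/4$. Since $\mathcal D\ne\emptyset$, at each split at least one of $\varphi_L,\varphi_R$ is positive. Hence $\Gamma>0$.

On the first regime, $\varphi_L=0$, and $\varphi_R$ is strictly increasing in every block $k\ge1$ by Lemma A.1. So $\Gamma$ is strictly increasing there. In the same way it is strictly decreasing on the last regime. It therefore attains its maximum. By Theorem 3.2, every local maximizer is a change point.

**Part (b).** Here $\kappa=1$, so Lemma A.3(iii) applies, and all the $c_k$ are equal. The monotonicity just shown on the first and last regimes did not use $\rho\ge1/4$. It thus suffices to consider $s=N+1+x$ with $|x|\le1$.

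Let $v$ and $u$ be the vectors of the first and middle regimes in one block, so that $\langle u,v\rangle^2=\rho$. Let $g(w)$ be the squared overlap between $u$ and the leading eigenvector of $vv^T+wuu^T$. By (5) and symmetry,

$$1-\Gamma(s)^2=g\Big(\frac{1+x}N\Big)\,g\Big(\frac{1-x}N\Big).\tag{7}$$

By Lemma A.1 in dimension two, $g=F\circ p$ with $p$ affine and increasing. Also $g(0)=\rho<1/4$. The function $F^{1/2}(1-F)^{3/2}$ is strictly increasing in $F$ on $(0,1/4)$. By (4), $\log g$ is therefore strictly convex on $[0,2/N]$ once $N$ is large enough that $g(2/N)<1/4$. The logarithm of (7) is then even and strictly convex in $x$, so its unique minimizer is $x=0$.

**Part (c).** Take $K=3$, uniform $\pi$, $T=3$, $z_1=1-\rho$ and $z_2=0$. Let

$$B=\tfrac12\mathbf 1\mathbf 1^T+\epsilon(\kappa f_1f_1^T+f_2f_2^T),$$

with $\epsilon>0$ small. At the change point, $\Gamma(1)=\sqrt{1-\rho^2}$. The eigenvalues of $L(2)$ are $1$ on $\mathcal H_0$, $\epsilon\kappa(1\pm\rho)$ on $\mathcal H_1$, and $\epsilon(1\pm\rho)$ on $\mathcal H_2$. Since $\kappa(1-\rho)>1+\rho$, the split $s=2$ is regular and its left eigenspace is $\mathcal H_0\oplus\mathcal H_1$. Its right eigenspace contains a unit vector of $\mathcal H_2$. Thus $\Gamma(2)=1>\Gamma(1)$. □

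### A.5 Proof of Theorem 3.4

**Part (a).** Condition on the labels. Write the noise as a sum over networks and pairs $i<j$ of the independent matrices $(A_{ij}-\mathbb EA_{ij})(e_ie_j^T+e_je_i^T)$, ordered by time. Their total variance has norm at most $nmT\alpha_n$. For each $\epsilon>0$, Tropp's inequality gives

$$\mathbb P\Big(\max_\tau\Big\|\sum_{t\le\tau}(A_t-\mathbb EA_t)\Big\|\ge\epsilon nm\alpha_n\Big)\le2n\exp\Big(-\frac{\epsilon^2nm\alpha_n}{2T+2\epsilon/3}\Big)\to0 .\tag{8}$$

The missing diagonals contribute at most $mT\alpha_n=o(nm\alpha_n)$ to any partial sum.

With probability tending to one, every path in the finite support of $\nu$ is followed by some node. Let $E$ be the matrix whose orthonormal columns are the normalized indicators of these groups of nodes. Then $\Theta_tB_t\Theta_t^T=nE\hat P_tE^T$, where $\hat P_t$ is (1) with $\nu$ replaced by the empirical law. By the law of large numbers, $\hat P_t\to P_t$ in probability. Consequently

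$$\max_\tau\Big\|\frac1{nm\alpha_n}\sum_{t\le\tau}A_t-E\,L(\tau/m)\,E^T\Big\|\to0$$

in probability. Subtracting from the total gives the same statement for the right sums. On $S$, the gaps at the $K$th absolute eigenvalue are bounded away from zero. The $\sin\Theta$ theorem of Davis and Kahan [1970], applied to the squared matrices, proves (a).

**Part (b).** Apply (a) with $S=[1,T-1]$. The function $\Gamma$ is continuous and its maximizers lie in $\mathcal D$, which gives the first claim.

Now let $m=1$. Each of the finitely many segments of the series satisfies Assumption 2, with the same bound $\kappa$ and a value of $\rho$ that is no smaller. On a segment without a change, $\Gamma\equiv0$. On a segment with a change, the maximum of $\Gamma$ is positive and attained only at change points. By (a), with probability tending to one, each step of the search selects a new change point as long as one remains.

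**Part (c).** All splits are regular and $N+1$ is the unique maximizer. So (a) gives $\hat\tau/m\to N+1$ and $\gamma_{\hat\tau}\to\Gamma(N+1)>0$ in probability.

Let $m\to\infty$ and take an independent uniform permutation of the networks. Among its first $\tau$ positions, the number of networks from each time $t$ is $\tau/T+o_P(m)$, uniformly in $\tau$. This follows from Chebyshev's inequality on a finite grid of values of $\tau/m$, together with monotonicity of the counts.

Bound (8) also holds for the permuted order. Hence, uniformly over the candidate splits, both permuted sums divided by $nm\alpha_n$ are within $o_P(1)$ of multiples of $EL(T)E^T$, with factors at least $1/T$. This matrix is regular by Lemma A.3(iii). The permuted statistic therefore tends to zero uniformly in $\tau$, and in particular at $\hat\tau$. With probability tending to one, it is smaller than $\gamma_{\hat\tau}$ for each of the finitely many permutations. □
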